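\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Feas}{\mathfrak{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\aopt}{\alpha^{\star}}
\newcommand{\abud}{\alpha^{\mathrm{bud}}}

\begin{document}

\title{Online Learning for Minimizing Maximum Tardiness under Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Maximum Tardiness under Precedence Constraints}
\institute{}
\maketitle

\begin{abstract}
In online learning for minimizing maximum tardiness, a learner orders the same
\(n\) jobs in every round, and its largest cumulative tardiness is compared with
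\(\alpha\) times that of the best fixed schedule.
Chen, Hatano, and Takimoto showed that the best factor with sublinear
\(\alpha\)-regret is \(\Theta(\log n)\).
We ask which precedence constraints remove the dependence on \(n\).
The answer is given by the degeneracy \(k\) of the incomparability graph:
a class of partial orders admits a constant factor if and only if \(k\) is
bounded on it.
Every order requires \(\alpha=\Omega(\log k)\).
A deterministic variant of Lawler's algorithm, running in \(O(tn^2)\) time at
round \(t\), attains \(\alpha=2^k\) when it is given a budget for the optimum
and \(\alpha=2^{k+2}\) otherwise.
Its \(\alpha\)-regret depends on neither \(n\) nor the horizon.
The factor \(2^k\) is exactly optimal, even for randomized learners that see
each instance before scheduling it.
We also attain \(\alpha=O(\log\Delta)\) when every job is incomparable with at
most \(\Delta\) others, and show that the worst-case factor is
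\(\Theta(\min\{2^k,\log\Delta\})\).
In particular, degeneracy \(\log_2\log_2 n\) can force a factor of the same
order as having no constraints at all.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Precedence constraints are among the most common side conditions in machine
scheduling.
For maximum tardiness on one machine, they cause no difficulty offline.
Lawler's Lowest Cost Last (LCL) algorithm~\cite{Lawler} was designed for them,
and it handles every partial order in \(O(n^2)\) time.

Chen, Hatano, and Takimoto~\cite{CHT} recently introduced online learning for
minimizing maximum tardiness (OMMT).
In each of \(T\) rounds, a learner orders \(n\) jobs and then sees their
processing times and due dates.
Its cost is the largest tardiness accumulated by a single job, and its
\(\alpha\)-regret is this cost minus \(\alpha\) times the cost of the best fixed
permutation.
They allow all permutations and prove that, against an adversary, the smallest
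\(\alpha\) with sublinear \(\alpha\)-regret is \(\Theta(\log n)\).

In this work, both the learner and the benchmark must respect a known partial
order \(P\).
If \(P\) is a chain, there is nothing to learn and \(\alpha=1\).
If \(P\) is empty, the factor is \(\Theta(\log n)\).
\emph{Which orders admit a factor that does not grow with the number of jobs,
and how large is that factor?}

The known upper bound does not distinguish between orders.
It comes from the Online Learning with Vector Costs (OLVC) reduction of
Kesselheim and Singla~\cite{KS}, which loses the logarithm of the dimension of
the loss vectors.
Precedence constraints do not lower this dimension, since all \(n\) jobs may
still be late in the same round.
Nor can the schedule be split into small pieces at places fixed in advance,
because moving a job by one position may cost it far more than the optimum.

We answer the question in terms of the graph that joins two jobs when \(P\)
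leaves their relative order open.
Let \(k\) be its degeneracy and \(\Delta\) its maximum degree.
We first show that every order requires \(\alpha=\Omega(\log k)\)
(Theorem~\ref{thm:every-order}).
For example, two unrelated chains of length \(n/2\) already require
\(\Omega(\log n)\), so bounded width is not enough.
We then construct series-parallel orders of degeneracy \(k\) that require a
factor arbitrarily close to \(2^k\) (Theorem~\ref{thm:exponential}).
In the construction, one additional job allows the adversary to repeat an
entire attack while the benchmark pays for it only once.

On the algorithmic side, we give a deterministic rule, \emph{Priority LCL}.
Given a budget \(B\) that bounds the optimum, its cost is at most \(2^k(B+1)\).
Without a budget it loses a further factor of four
(Theorem~\ref{thm:priority}).
Hence a class of orders admits a constant factor exactly when its degeneracy is
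bounded, and in that case a deterministic polynomial-time algorithm attains one.
We also reduce the problem to OLVC problems of dimension \(4\Delta\) by cutting
the schedule at places that move with the data.
This gives \(\alpha=O(\log\Delta)\) (Theorem~\ref{thm:degree}), with running
time polynomial for each fixed \(\Delta\).
Together, these results determine the worst-case factor to be
\(\Theta(\min\{2^k,\log\Delta\})\) (Corollary~\ref{cor:main}).

There are two further consequences.
In unconstrained OMMT, a learner can compete within a factor \(O(\log r)\) with
all permutations that keep each job within \(r\ge2\) positions of a reference
schedule.
Also, for scheduling losses, the vector form of the
Follow-the-Leader/Be-the-Leader (FTL--BTL) inequality, which fails in
general~\cite{CHT}, holds with factor \(2^k\) when the leader is replaced by
Priority LCL with budget equal to the optimum.
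No rule achieves a smaller factor.

\subsection{Related Work}
\label{sec:related-work}

The closest works are~\cite{CHT} and~\cite{KS}.
Their upper bounds apply to any finite action set and so give \(O(\log n)\) for
every order.
The lower bound of~\cite{CHT} concerns the empty order.
Global costs in online learning were studied earlier by
Even-Dar et al.~\cite{EKMM}, and OLVC was extended to other norms by
Kesselheim, Molinaro, and Singla~\cite{KMS}.
Fujita et al.~\cite{Fujita} studied online learning under precedence constraints
for total completion time.
That loss is scalar and linear, and the factor \(\alpha\) there reflects the
computational difficulty of the offline problem.
Fair repetitive scheduling~\cite{Hermelin} has a min-max cumulative objective
like ours, but is an offline problem.
We know of no earlier bound for OMMT that depends on the precedence order.

Several of our tools are borrowed.
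The closure operator of Section~\ref{sec:priority} is that of the antimatroid
behind Lawler's rule, a connection due to Boyd and Faigle~\cite{BF}.
Charging a group of rounds to its last member appears in the bound on distinct
leaders in~\cite{CHT}.
Doubling a guess of the optimum is standard in load balancing~\cite{Aspnes}.
The adversary of Section~\ref{sec:every-order} adapts the halving adversary
of~\cite{ANR,CHT}.
Lemmas~\ref{lem:biclique} and~\ref{lem:olvc} are convenient forms of known
facts, proved here for completeness.

\section{Preliminaries}
\label{sec:preliminaries}

Let \(P=([n],\prec)\) be a strict partial order on the jobs
\([n]:=\{1,\dots,n\}\).
For a permutation \(\sigma\), we write \(\sigma(j)\) for the position of job
\(j\) and \(Q_j^\sigma:=\{i:\sigma(i)\le\sigma(j)\}\).
We call \(\sigma\) \emph{feasible} if \(\sigma(i)<\sigma(j)\) whenever
\(i\prec j\), and denote the set of feasible permutations by \(\Feas(P)\).
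We use the standard fact that every ordering of a subset of the jobs that
respects \(\prec\) extends to a feasible permutation.

The \emph{incomparability graph} \(G(P)\) joins distinct jobs \(i,j\) when
neither \(i\prec j\) nor \(j\prec i\).
Its maximum degree is \(\Delta(P)\).
Its \emph{degeneracy} \(k(P)\) is the largest minimum degree of an induced
subgraph, and is at most its treewidth.
Repeatedly deleting a vertex of minimum degree, and giving higher priority to
vertices deleted later, yields a \emph{priority ranking} in which every job has
at most \(k(P)\) neighbors of higher priority.
The two parameters can be far apart: a long chain together with one
unconstrained job has \(k=1\) and \(\Delta=n-1\).

\subsection{The OMMT Model with Precedence Constraints}
\label{sec:model}

In round \(t\), the learner picks \(\sigma^{(t)}\in\Feas(P)\).
It then receives an instance consisting of processing times
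\(\bm p^{(t)}\in\mathbb R_{\ge0}^n\) and due dates
\(\bm d^{(t)}\in\mathbb R_{\ge0}^n\).
For \(j\in S\subseteq[n]\), define
\[
  \ell_j^{(t)}(S)
  :=\frac1n\Bigl(\sum_{i\in S}p_i^{(t)}-d_j^{(t)}\Bigr)_+,
  \qquad
  L_j^{(t)}(S):=\sum_{s=1}^{t}\ell_j^{(s)}(S).
\]
Both are nondecreasing in \(S\).
The loss of job \(j\) under \(\sigma\) is \(\ell_j^{(t)}(Q_j^\sigma)\).
As in~\cite{CHT}, all losses are assumed to lie in \([0,1]\).
Let
\[
  \ALG_T:=\max_{j}\sum_{t=1}^{T}\ell_j^{(t)}\bigl(Q_j^{\sigma^{(t)}}\bigr),
  \qquad
  \OPT_T:=\min_{\sigma\in\Feas(P)}\max_j L_j^{(T)}(Q_j^\sigma),
\]
with \(\OPT_0=0\).
The \(\alpha\)-regret is \(\ALG_T-\alpha\OPT_T\).

The \emph{optimal factor} \(\aopt(P)\) is the infimum of all \(\alpha\ge1\) for
which some randomized learner has expected \(\alpha\)-regret at most \(o(T)\),
uniformly over fixed instance sequences.
The learner may know \(T\) and use unlimited computation.

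The upper bound in~\cite{CHT} tunes a parameter using \(\OPT_T\), and we treat
such knowledge explicitly.
In the \emph{budgeted} problem, the learner is given a number \(B\ge\OPT_T\) in
advance and is evaluated by \(\ALG_T-\alpha B\).
We write \(\abud(P)\) for the corresponding optimal factor.
A learner may ignore the budget, so \(\abud(P)\le\aopt(P)\).

\section{Lower Bounds on \texorpdfstring{\(\alpha\)}{alpha}-Regret}
\label{sec:lower}

Both lower bounds use instances of one simple form.
A \emph{stage} is a nonempty set \(X\subseteq[n]\) with weights
\(w:X\to[0,1]\).
In a stage, a permutation \emph{charges} \(w(j)\) to the job \(j\in X\) that it
processes last among \(X\), and charges no other job.

A \emph{script} is a random sequence of at most \(n^2\) stages.
A \emph{strategy} chooses a permutation, feasible or not, for each stage.
It may use the stages up to and including the current one, together with
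independent randomness.
We say that a script \emph{forces \(c\)} if the following hold.
\begin{enumerate}
\item[(a)] For every realization, some \(\sigma^\star\in\Feas(P)\) charges each
job at most \(1\) in total.
\item[(b)] There is a random job \(J\), generated together with the script,
whose expected total charge is at least \(c\) under every strategy.
\end{enumerate}

\begin{lemma}
\label{lem:script}
Suppose that a script forces \(c\).
Let \(T\ge n^2\) and \(B:=\lfloor T/n^2\rfloor/n\).
For every randomized learner, there is a fixed instance sequence with
\(\OPT_T\le B\) and \(\E[\ALG_T]\ge cB\).
This holds even if the learner knows \(B\), sees each instance before choosing
its permutation, and may violate the precedence constraints.
In particular, \(\abud(P)\ge c\).
\end{lemma}

\begin{proof}
Represent a stage \((X,w)\) by the instance with \(p_i=1\) and
\(d_i=|X|-w(i)\) for \(i\in X\), and \(p_i=0\) and \(d_i=n\) for \(i\notin X\).
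The last job of \(X\) completes at time \(|X|\), and the other jobs of \(X\)
complete by time \(|X|-1\).
Thus the loss of each job is its charge divided by \(n\).

Present each stage \(R:=\lfloor T/n^2\rfloor\) times in a row, and fill the
remaining rounds with instances of zero loss.
By (a), \(\OPT_T\le R/n=B\).
For each \(r\le R\), the permutations used in the \(r\)-th repetitions form a
strategy.
By (b), the expected cumulative loss of \(J\) is at least \(cR/n=cB\).
Hence \(\E[\ALG_T]\ge cB\) for some realization of the script.
Finally, \(B\) grows linearly in \(T\).
\qed
\end{proof}

\subsection{A Bound for Every Order}
\label{sec:every-order}

Let \(b(P)\) be the largest \(b\) such that \(G(P)\) contains \(K_{b,b}\) as a
subgraph.
Incomparability graphs without a large \(K_{b,b}\) are known to be sparse, as
are the more general string graphs~\cite{FP}.
We need only a polynomial bound.

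\begin{lemma}
\label{lem:biclique}
For every order \(P\), \(b(P)\le k(P)\le 4\,b(P)^2\).
\end{lemma}

The proof is in Appendix~\ref{app:biclique}.

\begin{theorem}
\label{thm:every-order}
Every order \(P\) with \(k(P)\ge1\) satisfies
\[
  \abud(P)\ \ge\ 1+\frac{\lfloor\log_2 b(P)\rfloor}{4}
  \ \ge\ \frac12+\frac{\log_2 k(P)}{8}.
\]
\end{theorem}

\begin{proof}
The second inequality follows from Lemma~\ref{lem:biclique}.
For the first, let \(K:=\lfloor\log_2 b(P)\rfloor\).
Choose disjoint sets \(A_0,C_0\) of \(2^K\) jobs each, with every job of \(A_0\)
incomparable with every job of \(C_0\).
List each set in an order that respects \(\prec\).

The script has \(K\) phases and maintains active sets \(A\subseteq A_0\) and
\(C\subseteq C_0\), initially \(A_0\) and \(C_0\).
In a phase with \(|A|=|C|=2m\), split \(A\) into its earlier half \(A^-\) and
its later half \(A^+\), and likewise \(C\).
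For every pair \((i,j)\in A^+\times C^+\), emit the stage \(\{i,j\}\) with both
weights \(1/m\).
Then a fair coin replaces \((A,C)\) by \((A^+,C^-)\) or by \((A^-,C^+)\).
After the last phase, two jobs are active.
For each of them, emit the singleton stage with weight \(1\).
There are at most \(4^K/3+2\le n^2\) stages.

For (a), build an ordering of \(A_0\cup C_0\) from the outside in.
If \((A^+,C^-)\) survives a phase, put \(A^-\) before and \(C^+\) after the
survivors, keeping each half in its listed order.
Proceed symmetrically in the other case, and order the final two jobs
arbitrarily.
The result interleaves the two lists, so it respects \(\prec\) and extends to
some \(\sigma^\star\in\Feas(P)\).
In each phase, \(\sigma^\star\) charges only the discarded later half.
Each of those jobs pays \(m\cdot(1/m)=1\) and never appears again.
The final two jobs pay \(1\) each.

For (b), let \(U\) be the total charge so far to the active jobs, divided by
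\(|A|\).
The stages of a phase charge \(m\) in total, so they increase \(U\) by \(1/2\).
The coin keeps each active job with probability \(1/2\) and halves \(|A|\), so
it preserves the expectation of \(U\).
Hence the final two jobs have expected total charge \(K/2+2\).
Taking \(J\) to be one of them uniformly at random shows that the script forces
\(1+K/4\).
\qed
\end{proof}

\subsection{An Exponential Bound}
\label{sec:exponential}

For some orders, the dependence on \(k\) is exponential.

\begin{theorem}
\label{thm:exponential}
Let \(k,a\ge1\) be integers and \(\varepsilon:=2^{-a}\).
There is a series-parallel order \(P\) with \(k(P)=k\) and at most
\(2^{31a2^k}\) jobs such that
\[
  \abud(P)\ge(1-2\varepsilon)\,2^k .
\]
\end{theorem}

The idea is to take many copies of a hard order in series and add one job \(u\)
that is incomparable with everything.
The adversary attacks the copies from right to left, adding \(u\) to every
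stage.
The learner can shield a copy by scheduling \(u\) after it.
Then \(u\) is charged, so the learner can afford this for only a few copies.
The adversary stops at a random copy and attacks it again without \(u\).
The learner has now probably paid for two attacks on this copy.
The benchmark puts \(u\) directly after the copy and pays for one.
The construction must also ensure that the two attacks end at the same job,
which is why it narrows down the candidates for that job gradually.

\paragraph{The order.}
For \(h=1,\dots,k\), let
\[
  \varepsilon_h:=\varepsilon\,2^{-h},
  \qquad
  K_h:=\frac1{\varepsilon_h}\prod_{i=1}^{h}\frac{2}{\varepsilon_i}.
\]
Both \(K_h\) and \(\varepsilon_hK_h\) are integers.
The jobs are the nodes of an ordered rooted tree.
The root has height \(k\), the leaves have height \(0\), and every node of
height \(h\ge1\) has \(K_h^{2^{k-h}}\) children, all of height \(h-1\).
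Set \(u\prec v\) if neither node is an ancestor of the other and \(u\) lies to
the left of \(v\).

Each subtree is the parallel composition of its root with the series composition
of its child subtrees, so \(P\) is series-parallel.
The edges of \(G(P)\) are the ancestor--descendant pairs.
Each node has at most \(k\) proper ancestors, and a root-to-leaf path is a clique
on \(k+1\) nodes.
Hence \(k(P)=k\).
Moreover,
\[
  \log_2K_h=a+h+h(a+1)+\frac{h(h+1)}2\le5ah^2 .
\]
Since \(\sum_{h\ge1}h^22^{-h}=6\), there are at most \(2^{30a2^k}\) leaves, and
\(n\le2^{31a2^k}\).

\paragraph{The script.}
Every internal node \(u\) independently draws a uniformly random child \(x(u)\).
It also keeps an interval \(I(u)\) of its children, which initially contains all
of them and persists between calls.
The script is the sequence of stages emitted by
\(\textsc{Visit}(\text{root},\emptyset)\) in Algorithm~\ref{alg:visit}.

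\begin{algorithm}[t]
\caption{\(\textsc{Visit}(u,X)\) for a node \(u\) of height \(h\)}
\label{alg:visit}
\begin{algorithmic}[1]
\If{\(h=0\)}
  \State emit a stage on \(X\cup\{u\}\) and \Return
\EndIf
\State split \(I(u)\) into \(K_h\) consecutive blocks of equal size \(s\)
\For{each block \(D\), from right to left}
  \State \emph{scan:} for each \(v\in D\), call
    \(\textsc{Visit}(v,X\cup\{u\})\) with share \(1/(2K_hs)\)
  \If{\(x(u)\in D\)}
    \State \emph{accept} \(D\): set \(I(u)\gets D\) and exit the loop
  \EndIf
\EndFor
\State \emph{replay:} for each \(v\in I(u)\), call \(\textsc{Visit}(v,X)\) with
  share \(1/(2s)\)
\end{algorithmic}
\end{algorithm}

One call visits each child at most twice, so a node of height \(h\) receives at
most \(2^{k-h}\) calls.
Each call divides \(|I(u)|\) by \(K_h\), so the split into equal blocks is always
possible.
There are at most \(2^kn\le n^2\) stages.

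The shares serve only to define the weights.
When a stage is emitted, the open calls are at the nodes \(u_k,\dots,u_0\) of a
root-to-leaf path, where \(u_h\) has height \(h\).
The stage consists of \(u_0\) and those \(u_h\) that are scanning.
Let \(\rho_h\) be the product of the shares of the open calls at
\(u_{h-1},\dots,u_0\).
Set
\begin{equation}
\label{eq:weights}
  w(u_0):=1,
  \qquad
  w(u_h):=2K_h\rho_h\quad\text{if \(u_h\) is scanning}.
\end{equation}
The shares of the calls made directly by any one call sum to at most \(1\).
By induction on \(h\), the values \(\rho_h\) of all stages within one call at
height \(h\) sum to at most \(1\).
The scan of one block makes \(s\) calls of share \(1/(2K_hs)\).
Therefore,
\begin{equation}
\label{eq:block-weight}
  \text{the weights of \(u\) sum to at most \(1\) over its scan of any one
  block.}
\end{equation}
In particular, all weights lie in \([0,1]\).

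The next two lemmas verify conditions (a) and (b).

\begin{lemma}
\label{lem:tree-benchmark}
For every realization of the script, some \(\sigma^\star\in\Feas(P)\) charges
each job at most \(1\).
\end{lemma}

\begin{proof}
Declare the call at the root \emph{exposed}.
A call made directly by an exposed call is exposed unless it belongs to the scan
of the block that gets accepted.
No other call is exposed.
An exposed call makes at most one exposed call to each child, so every node has
at most one exposed call.

Define \(\sigma^\star\) recursively.
To order the subtree of \(u\), list the subtrees of its children from left to
right.
Insert \(u\) directly after the subtrees of the block accepted in the exposed
call at \(u\), or at the front if there is no such call.
This permutation is feasible.

Consider a stage with path \(u_k,\dots,u_0\).
Let \(h\) be the smallest height at which the open call is exposed.
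All open calls above it are also exposed.
If \(i>h\) and \(u_i\) is scanning, then the open call at \(u_{i-1}\) is exposed,
so the block being scanned is not the accepted one.
It therefore lies to the right of the accepted one.
Hence \(\sigma^\star\) puts \(u_i\) before the whole subtree of \(u_{i-1}\), and
in particular before \(u_h\).

If \(h=0\), it follows that \(u_0\) is the job charged.
If \(h\ge1\), the open call at \(u_{h-1}\) is not exposed, so \(u_h\) is scanning
the block it will accept.
Then \(u_h\) belongs to the stage and follows the whole subtree of \(u_{h-1}\),
so \(u_h\) is the job charged.
Thus a leaf is charged only in its exposed call, and an internal node only during
one scan of one block.
The claim follows from \eqref{eq:weights} and \eqref{eq:block-weight}.
\qed
\end{proof}

\begin{lemma}
\label{lem:tree-learner}
There is a random job \(J\) whose expected total charge is at least
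\((1-2\varepsilon)2^k\) under every strategy.
\end{lemma}

\begin{proof}
Let \(J_k\) be the root, and let \(J_{h-1}:=x(J_h)\) for \(h=k,\dots,1\).
Call a stage \emph{regular} if no node \(u_h\) on its path is scanning one of its
\(\varepsilon_hK_h\) leftmost blocks.
Let \(N\) be the number of regular stages whose leaf is \(J_0\).

We first bound \(\E[N]\) from below.
Each call at \(J_h\) makes exactly two calls at \(J_{h-1}\), one in the scan of
the accepted block and one in the replay.
So there are exactly \(2^k\) stages with leaf \(J_0\), indexed by
\(\{\text{scan},\text{replay}\}^k\).
Fix an index.
The open call at \(J_h\) is then the \(m\)-th call at \(J_h\), for a number \(m\)
that depends only on the index and on \(h\).
The position of the block accepted in this call is given by the \(m\)-th
base-\(K_h\) digit of the position of \(x(J_h)\) among the children of \(J_h\).
This digit is uniform.
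Hence the stage fails to be regular with probability at most
\(\sum_h\varepsilon_h\le\varepsilon\), and
\begin{equation}
\label{eq:regular-count}
  \E[N]\ge(1-\varepsilon)2^k .
\end{equation}

Next, let \(\cF_\tau\) be generated by the randomness of the strategy and by the
outcomes of all tests ``\(x(u)\in D\)'' made before the \(\tau\)-th stage.
It determines whether this stage exists, its path \(u_k,\dots,u_0\), its weights,
whether it is regular, and which job the strategy charges.
Given \(\cF_\tau\), the children \(x(u)\) are independent, and each is uniform
over the children that the tests have not excluded.

Let \(q_i:=\Prob(x(u_i)=u_{i-1}\mid\cF_\tau)\), and let \(s\) be the block size
in the open call at \(u_i\).
If \(u_i\) is replaying, then \(q_i=1/s\).
If it is scanning the \(r\)-th block from the left, then \(q_i=1/(rs)\), and
\(r>\varepsilon_iK_i\) in a regular stage.
So, in a regular stage, \(q_i\) is at most \(2/\varepsilon_i\) times the share of
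the open call at \(u_{i-1}\).
For every scanning node \(u_h\) of such a stage, we obtain
\[
  \prod_{i=1}^{h}q_i
  \le\rho_h\prod_{i=1}^{h}\frac2{\varepsilon_i}
  =\rho_h\,\varepsilon_hK_h
  =\frac{\varepsilon_h}{2}\,w(u_h).
\]
Put \(\lambda_0:=1\) and \(\lambda_h:=\varepsilon_h/2\) for \(h\ge1\).
If the strategy charges \(u_h\) in a regular stage, where \(0\le h\le k\), then
\begin{align*}
  \Prob(J_0=u_0\mid\cF_\tau)
  &=\Prob(J_h=u_h\mid\cF_\tau)\prod_{i=1}^{h}q_i\\
  &\le\lambda_h\,w(u_h)\,\Prob(J_h=u_h\mid\cF_\tau).
\end{align*}
The right-hand side is \(\lambda_h\) times the conditional expected charge to
\(J_h\) in this stage.
Let \(c_h\) be the expected total charge to \(J_h\).
Summing over the regular stages and taking expectations gives
\(\E[N]\le\sum_{h=0}^k\lambda_hc_h\).

Finally, let \(J:=J_h\), where \(h\) is drawn independently with probability
proportional to \(\lambda_h\).
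Since \(\sum_h\lambda_h\le1+\varepsilon/2\), inequality
\eqref{eq:regular-count} shows that the expected charge to \(J\) is at least
\[
  \frac{1-\varepsilon}{1+\varepsilon/2}\,2^k\ \ge\ (1-2\varepsilon)\,2^k .
\]
This proves the lemma.
\qed
\end{proof}

Lemmas~\ref{lem:script}, \ref{lem:tree-benchmark}, and~\ref{lem:tree-learner}
together prove Theorem~\ref{thm:exponential}.

\section{Upper Bounds on \texorpdfstring{\(\alpha\)}{alpha}-Regret}
\label{sec:upper}

The regret bounds in this section use only that \(\ell_j^{(t)}(S)\in[0,1]\) is
nondecreasing in \(S\).
They therefore hold for all bounded nonnegative job costs that are nondecreasing
in the completion time.

\subsection{Priority LCL}
\label{sec:priority}

Fix \(B\ge0\).
We call job \(j\) \emph{\(t\)-removable from \(S\)} if it is a
\(\prec\)-maximal element of \(S\) and \(L_j^{(t)}(S)\le B\).
Removability is monotone: if \(j\) is \(t\)-removable from \(S\), then it is
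\(s\)-removable from \(S'\) whenever \(j\in S'\subseteq S\) and \(s\le t\).

A \emph{\(t\)-peeling} starts from \([n]\) and deletes jobs one at a time, each
of them \(t\)-removable from the current set.
If it deletes all jobs, then the reverse of the deletion order is a feasible
permutation \(\sigma\) with \(L_j^{(t)}(Q_j^\sigma)\le B\) for all \(j\).
For \(Y\subseteq[n]\), define
\[
  \cl_t(Y):=\bigcup\bigl\{S\subseteq[n]:
  \text{every job that is \(t\)-removable from \(S\) lies in \(Y\)}\bigr\}.
\]

\begin{lemma}
\label{lem:closure}
The following statements hold.
\begin{enumerate}
\item[(i)] If \(\OPT_t\le B\), then every nonempty set has a \(t\)-removable job.
\item[(ii)] The set \(\cl_t(Y)\) contains \(Y\) and is nondecreasing in both
\(t\) and \(Y\).
\item[(iii)] If a \(t\)-peeling deletes no job of \(Y\) and ends at a set \(S\)
whose \(t\)-removable jobs all lie in \(Y\), then \(S=\cl_t(Y)\).
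\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let \(\sigma\) attain \(\OPT_t\), and let \(j\) be the last job of the
given set \(S\) under \(\sigma\).
Then \(j\) is maximal in \(S\) and \(S\subseteq Q_j^\sigma\).

For (ii), the set \(Y\) occurs in the union.
By monotonicity, the family of sets in the union grows with \(t\), and it clearly
grows with \(Y\).

For (iii), \(S\) occurs in the union, so \(S\subseteq\cl_t(Y)\).
Let \(S'\) be any set in the union, and suppose that the peeling deletes a job of
\(S'\).
The first such job is \(t\)-removable from a superset of \(S'\), hence from
\(S'\).
It therefore lies in \(Y\), a contradiction.
Thus \(S'\subseteq S\).
\qed
\end{proof}

Priority LCL is given in Algorithm~\ref{alg:priority}.
Like the Extended LCL procedure of~\cite{CHT}, it fills the positions from the
back.
Extended LCL takes the job with the smallest past loss.
Priority LCL uses the past losses only to decide which jobs are eligible, and
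chooses among them by the priority ranking of Section~\ref{sec:preliminaries}.
By Lemma~\ref{lem:closure}(i), an eligible job always exists.

\begin{algorithm}[t]
\caption{Priority LCL at round \(t\)}
\label{alg:priority}
\begin{algorithmic}[1]
\Require The first \(t-1\) instances and a number \(B\ge\OPT_{t-1}\)
\State \(S\gets[n]\)
\While{\(S\ne\emptyset\)}
  \State let \(j\) have the lowest priority among the jobs
    \((t-1)\)-removable from \(S\)
  \State \(\sigma^{(t)}(j)\gets|S|\), \quad \(S\gets S\setminus\{j\}\)
\EndWhile
\State \Return \(\sigma^{(t)}\)
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:one-budget}
Over all rounds in which Priority LCL is run with the same value \(B\), each job
incurs total loss at most \(2^{k(P)}(B+1)\).
\end{lemma}

\begin{proof}
Fix a job \(j\).
For each of these rounds \(t\), let \(S_t:=Q_j^{\sigma^{(t)}}\) be the set from
which \(j\) is deleted, and let \(Y_t\) be the set of jobs that are
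\((t-1)\)-removable from \(S_t\).
The jobs of \(Y_t\setminus\{j\}\) are maximal in \(S_t\), as is \(j\), so they
are neighbors of \(j\) in \(G(P)\).
They have higher priority than \(j\).
Hence \(Y_t\) takes at most \(2^{k(P)}\) values.

The algorithm reaches \(S_t\) by a \((t-1)\)-peeling that deletes no job of
\(Y_t\).
By Lemma~\ref{lem:closure}(iii), \(S_t=\cl_{t-1}(Y_t)\).
Now fix a value \(Y\), and let \(t\) be the last of the rounds with \(Y_t=Y\).
By Lemma~\ref{lem:closure}(ii), every earlier round \(s\) with \(Y_s=Y\) has
\(S_s\subseteq S_t\).
Therefore,
\[
  \sum_{s:\,Y_s=Y}\ell_j^{(s)}(S_s)
  \le L_j^{(t-1)}(S_t)+1
  \le B+1,
\]
because \(j\) is \((t-1)\)-removable from \(S_t\).
Summing over \(Y\) proves the lemma.
\qed
\end{proof}

When no budget is given, we run round \(t\) with the smallest
\(B\in\{2^i-1:i\ge0\}\) such that \(B\ge\OPT_{t-1}\).

\begin{theorem}
\label{thm:priority}
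Let \(k=k(P)\).
On every instance sequence, even an adaptively chosen one, Priority LCL with a
budget \(B\ge\OPT_T\) satisfies \(\ALG_T\le2^k(B+1)\).
Without a budget, it satisfies
\[
  \ALG_T\le2^{k+2}(\OPT_T+1).
\]
In both cases, round \(t\) takes \(O(tn^2)\) time.
\end{theorem}

\begin{proof}
The first bound is Lemma~\ref{lem:one-budget}.
For the second, let \(2^m-1\) be the last value used.
Minimality gives \(2^m\le2(\OPT_T+1)\).
By Lemma~\ref{lem:one-budget},
\(\ALG_T\le2^k\sum_{i=0}^m2^i\le2^{k+2}(\OPT_T+1)\).

If we maintain \(\sum_{i\in S}p_i^{(s)}\) for each \(s<t\), and the number of
successors in \(S\) of each job, then one deletion takes \(O(tn)\) time.
A run deletes all jobs exactly when \(B\ge\OPT_{t-1}\), so it also tests the
current value of \(B\).
Since \(\OPT_t\le\OPT_{t-1}+1\), at most two runs are needed per round.
\qed
\end{proof}

Chen, Hatano, and Takimoto~\cite{CHT} ask whether a leader that is shown the
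current round stays within a small factor of the optimum.
They refute this FTL--BTL inequality for general vector losses.
For scheduling losses, suppose that Priority LCL uses \(t\)-removability in round
\(t\), with \(B=\OPT_T\).
Then the term \(+1\) disappears from the proof of Lemma~\ref{lem:one-budget},
and \(\ALG_T\le2^k\OPT_T\).
Since Lemma~\ref{lem:script} allows the learner to see the current instance,
Theorem~\ref{thm:exponential} shows that no rule improves on \(2^k\) in the
budgeted problem.

\subsection{Reduction to Local OLVC Problems}
\label{sec:local}

We now turn to the maximum degree.
Let \(\Delta=\Delta(P)\ge1\).
We use the OLVC guarantee of Kesselheim and Singla~\cite{KS} in the following
form.

\begin{lemma}
\label{lem:olvc}
Let \(\cA\) be a finite action set, and let \(\beta\ge\max\{1,\ln|\cA|\}\) be
given.
Loss functions \(\bm v^{(t)}:\cA\to[0,1]^d\) arrive one at a time.
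There is a deterministic rule that computes a distribution \(x^{(t)}\) on \(\cA\)
from \(\bm v^{(1)},\dots,\bm v^{(t-1)}\), with the following property.
If some \(a^\star\in\cA\) has \(\sum_tv_j^{(t)}(a^\star)\le\beta\) for all \(j\),
then
\[
  \sum_t\E_{a\sim x^{(t)}}\bigl[v_j^{(t)}(a)\bigr]\le16\beta\ln(2d)
  \qquad\text{for all }j .
\]
\end{lemma}

The proof is in Appendix~\ref{app:olvc}.

Number the jobs along a feasible permutation.
If \(i<j\) are incomparable, then each job numbered between them is incomparable
with \(i\) or with \(j\), so \(j-i-1\le2(\Delta-1)\).
Thus
\begin{equation}
\label{eq:band}
  j-i\ge2\Delta\quad\Longrightarrow\quad i\prec j .
\end{equation}
Let \(M:=\lceil n/(2\Delta)\rceil\) and \(Y_m:=\{j\in[n]:j\le2\Delta m\}\) for
\(m\ge0\).
For \(m\in[M]\), define the \emph{window} \(W_m:=Y_{m+1}\setminus Y_{m-1}\).
Each window has at most \(4\Delta\) jobs, and each job lies in at most two
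windows.

Let \(\Lambda:=\ln((4\Delta)!)>1\).
In round \(t\), let \(\beta\) be the smallest of
\(\Lambda,2\Lambda,4\Lambda,\dots\) with \(\beta-1\ge\OPT_{t-1}\), and define
removability using \(B:=\beta-1\).
An \emph{epoch} is a maximal interval of rounds with the same \(\beta\).
In round \(t\), we cut the schedule at the sets
\[
  F_m^{(t)}:=\cl_{t-1}(Y_m),\qquad m=0,\dots,M .
\]

\begin{lemma}
\label{lem:cuts}
Each \(F_m^{(t)}\) is the final set of a \((t-1)\)-peeling, is closed under
taking \(\prec\)-predecessors, and satisfies
\(Y_m\subseteq F_m^{(t)}\subseteq Y_{m+1}\).
Moreover, \(\emptyset=F_0^{(t)}\subseteq\dots\subseteq F_M^{(t)}=[n]\), and each
\(F_m^{(t)}\) is nondecreasing in \(t\) within an epoch.
\end{lemma}

\begin{proof}
Delete \((t-1)\)-removable jobs outside \(Y_m\) for as long as possible.
By Lemma~\ref{lem:closure}(iii), the final set is \(F_m^{(t)}\).
Only maximal jobs were deleted, so it is closed under predecessors.
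If it is nonempty, then it has a removable job by Lemma~\ref{lem:closure}(i), and
this job lies in \(Y_m\).
Hence \(F_0^{(t)}=\emptyset\).
The removable job is maximal in \(F_m^{(t)}\), and by \eqref{eq:band} it precedes
every job outside \(Y_{m+1}\).
Hence \(F_m^{(t)}\subseteq Y_{m+1}\).
The remaining claims follow from Lemma~\ref{lem:closure}(ii).
\qed
\end{proof}

Let \(Z_m^{(t)}:=F_m^{(t)}\setminus F_{m-1}^{(t)}\subseteq W_m\).
In each epoch, we start one copy of the rule of Lemma~\ref{lem:olvc} for each
window.
The actions of copy \(m\) are the orderings of \(W_m\) that respect \(\prec\).
In round \(t\), each copy draws an ordering from its distribution using fresh
randomness.
The learner schedules \(Z_1^{(t)},\dots,Z_M^{(t)}\) in this order, arranging
\(Z_m^{(t)}\) by the ordering drawn by copy \(m\).
By Lemma~\ref{lem:cuts}, this schedule is feasible.
Copy \(m\) then receives the loss function with coordinates \(j\in W_m\) given by
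\begin{equation}
\label{eq:local-loss}
  v_j^{(t)}(\pi):=
  \begin{cases}
    \ell_j^{(t)}\bigl(F_{m-1}^{(t)}\cup(Q_j^\pi\cap Z_m^{(t)})\bigr),
      & j\in Z_m^{(t)},\\
    0, & \text{otherwise}.
  \end{cases}
\end{equation}
For \(j\in Z_m^{(t)}\) and the ordering actually drawn, this is exactly the
learner's loss on job \(j\).

A cut may move many times within an epoch, and restarting the copies after each
move would lose a factor of order \(\Delta\).
The next lemma shows that no restart is needed.
The local problem has a single good ordering, obtained by sorting the jobs by the
time at which the left cut passes them.

\begin{lemma}
\label{lem:local-benchmark}
For each epoch and each \(m\in[M]\), copy \(m\) has an action \(\pi\) such that
\(\sum_tv_j^{(t)}(\pi)\le\beta\) for all \(j\in W_m\), where the sum is over the
epoch.
\end{lemma}

\begin{proof}
Write \(F^{(t)}:=F_{m-1}^{(t)}\), and let \(t_0\) be the first round of the
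epoch.
For each round \(t\) of the epoch, take a \((t-1)\)-peeling that ends at
\(F^{(t)}\), continue it to the empty set using Lemma~\ref{lem:closure}(i), and
reverse it.
This gives \(\sigma_t\in\Feas(P)\) that begins with the jobs of \(F^{(t)}\) and
satisfies
\begin{equation}
\label{eq:certificate}
  L_j^{(t-1)}(Q_j^{\sigma_t})\le B\qquad\text{for all }j .
\end{equation}

For \(j\notin F^{(t_0)}\), let \(e(j)\) be the last round \(t\) of the epoch with
\(j\notin F^{(t)}\).
Let \(\sigma\) list the jobs of \(F^{(t_0)}\) first, ordered as in
\(\sigma_{t_0}\), and then the other jobs by increasing \(e(j)\).
Jobs with the same value \(e\) are ordered as in \(\sigma_e\).
Every \(F^{(t)}\) is closed under predecessors, so \(\sigma\) is feasible.
Let \(\pi\) be its restriction to \(W_m\).

Fix \(j\in W_m\).
If \(j\in F^{(t_0)}\), then all its local losses are zero.
Otherwise, let \(e:=e(j)\).
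Its local losses after round \(e\) are zero.
A job before \(j\) in \(\sigma\) either lies in \(F^{(e)}\), or has the same value
\(e\) and precedes \(j\) in \(\sigma_e\).
Also \(F^{(e)}\subseteq Q_j^{\sigma_e}\), because \(j\notin F^{(e)}\).
Hence \(F^{(t)}\cup Q_j^\sigma\subseteq Q_j^{\sigma_e}\) for \(t_0\le t\le e\).
By \eqref{eq:local-loss} and \eqref{eq:certificate},
\[
  \sum_{t=t_0}^{e}v_j^{(t)}(\pi)
  \le L_j^{(e-1)}(Q_j^{\sigma_e})+1
  \le B+1=\beta .
\]
This proves the lemma.
\qed
\end{proof}

\begin{theorem}
\label{thm:degree}
Let \(\Delta=\Delta(P)\ge1\).
On every fixed instance sequence, and without a budget, the algorithm above
satisfies
\[
  \E[\ALG_T]\le256\ln(8\Delta)\,\bigl(\OPT_T+\ln((4\Delta)!)\bigr)+\ln n .
\]
Round \(t\) takes \((4\Delta)!\cdot\mathrm{poly}(n,t)\) operations.
\end{theorem}

\begin{proof}
Let \(X_j\) be the cumulative loss of job \(j\).
Each copy has dimension at most \(4\Delta\) and at most
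\((4\Delta)!\le e^\beta\) actions, and \(j\) lies in at most two windows.
By Lemmas~\ref{lem:olvc} and~\ref{lem:local-benchmark}, an epoch contributes at
most \(32\beta\ln(8\Delta)\) to \(\E[X_j]\).
The last value of \(\beta\) is at most
\(\max\{\Lambda,2(\OPT_T+1)\}\le2(\OPT_T+\Lambda)\).
So the values of \(\beta\) over all epochs sum to at most \(4(\OPT_T+\Lambda)\),
and
\[
  \E[X_j]\le\mu:=128\ln(8\Delta)\,(\OPT_T+\Lambda).
\]

The cuts and all the distributions are determined by the instance sequence.
Thus \(X_j\) is a sum of independent random variables in \([0,1]\).
Since \(e^z\le1+2z\) on \([0,1]\), we have \(\E[e^{X_j}]\le e^{2\mu}\).
By Jensen's inequality,
\[
  \E[\ALG_T]\le\ln\sum_{j=1}^n\E[e^{X_j}]\le2\mu+\ln n .
\]
For the running time, each cut is computed by one peeling, and each copy lists
its actions explicitly.
\qed
\end{proof}

\subsection{The Optimal Factor}
\label{sec:optimal}

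The four theorems combine as follows.

\begin{corollary}
\label{cor:main}
\begin{enumerate}
\item[(i)] For any class of orders, \(\aopt\) is bounded on the class if and only
if \(k(P)\) is bounded on it.
Equivalently, the incomparability graphs exclude some fixed \(K_{b,b}\) as a
subgraph.
\item[(ii)] For \(k\ge1\), the supremum of \(\abud(P)\) over orders of degeneracy
\(k\) is exactly \(2^k\).
The supremum of \(\aopt(P)\) lies between \(2^k\) and \(2^{k+2}\).
\item[(iii)] For \(k\ge1\) and \(\Delta\ge2\),
\[
  \sup\{\aopt(P):k(P)\le k,\ \Delta(P)\le\Delta\}
  =\Theta\bigl(\min\{2^k,\log\Delta\}\bigr).
\]
The same holds if the condition \(\Delta(P)\le\Delta\) is replaced by the
condition that \(P\) has at most \(\Delta\) jobs.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:every-order} and~\ref{thm:priority} and
Lemma~\ref{lem:biclique}.
Part (ii) follows from Theorems~\ref{thm:exponential} and~\ref{thm:priority}.
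The upper bound in (iii) follows from Theorems~\ref{thm:priority}
and~\ref{thm:degree}.

For the lower bound in (iii), let \(z:=\min\{2^k,\log_2\Delta\}\).
If \(z<124\), use \(\aopt\ge1\).
Otherwise, apply Theorem~\ref{thm:exponential} with \(a=2\) and degeneracy
\(k':=\lfloor\log_2(z/62)\rfloor\), which satisfies \(1\le k'\le k\).
The order has at most \(2^{62\cdot2^{k'}}\le\Delta\) jobs, and its optimal factor
is at least \(2^{k'-1}\ge z/248\).
\qed
\end{proof}

The logarithmic bound of Theorem~\ref{thm:every-order} is also attained.
Let \(2\le r\le n/2\), and set \(i\prec j\) exactly when \(j-i\ge2r\).
Then \(2r-1\le k(P)\le\Delta(P)\le4r-2\), so \(\aopt(P)=\Theta(\log r)\) however
large \(n\) is.
Every permutation with \(|\sigma(j)-j|\le r\) for all \(j\) is feasible for this
order.
Hence Theorem~\ref{thm:degree} gives the factor \(O(\log r)\) in unconstrained
OMMT whenever the learner has a reference schedule in which each job is within
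\(r\) positions of its place in an optimal one.
Bampis et al.~\cite{Bampis} use this model of a predicted order in offline
scheduling.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Precedence constraints permit a factor independent of the number of jobs exactly
when the incomparability graph has bounded degeneracy, and the worst-case
dependence on the degeneracy is exponential.
For an individual order, we have only placed \(\aopt(P)\) between
\(\Omega(\log k)\) and \(O(\min\{2^k,\log\Delta\})\).
Both ends occur, and it is open which parameter determines \(\aopt(P)\) up to a
constant factor for every order.
It is also open whether \(2^k\) is attainable without a budget.

\appendix

\section{Omitted Proofs}
\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:biclique}}
\label{app:biclique}

\begin{proof}
Write \(b:=b(P)\).
The graph \(K_{b,b}\) has minimum degree \(b\), so \(b\le k(P)\).

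Consider two disjoint chains \(a_1\prec a_2\prec\cdots\) and
\(c_1\prec c_2\prec\cdots\), not both empty.
We claim that some job has at most \(b\) neighbors in the other chain.
Suppose not, so that both chains have at least \(b+1\) jobs.
If \(a_i\prec c_j\) for some \(i,j\le b+1\), then \(a_1\prec c_l\) for all
\(l\ge b+1\), and \(a_1\) has at most \(b\) neighbors.
The case \(c_j\prec a_i\) is symmetric.
So the first \(b+1\) jobs of the two chains form a \(K_{b+1,b+1}\), a
contradiction.
By deleting jobs with at most \(b\) neighbors one at a time, we see that any two
disjoint chains \(A,C\) are joined by at most \(b(|A|+|C|)\) edges.

Now let \(S\subseteq[n]\) be nonempty.
An antichain of \(2b+2\) jobs would contain a \(K_{b+1,b+1}\).
By Dilworth's theorem~\cite{Dilworth}, a finite order whose antichains have at
most \(2b+1\) elements is a disjoint union of at most \(2b+1\) chains.
Summing over pairs of chains shows that \(S\) spans at most \(2b^2|S|\) edges.
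Thus some job of \(S\) has at most \(4b^2\) neighbors in \(S\).
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:olvc}}
\label{app:olvc}

\begin{proof}
We combine the exponential potential used in~\cite{KS} with Hedge~\cite{FS}.
Let \(\eta:=1/(16\beta)\), and define
\begin{gather*}
  V_j^{(t)}:=\sum_{s\le t}\E_{a\sim x^{(s)}}\bigl[v_j^{(s)}(a)\bigr],
  \qquad
  \Phi_t:=\sum_{j=1}^de^{\eta V_j^{(t)}},\\
  f^{(t)}(a):=\frac1{2d}\sum_{j=1}^de^{\eta V_j^{(t-1)}}v_j^{(t)}(a).
\end{gather*}
The rule takes \(x^{(t)}(a)\) proportional to
\(\exp(-\sum_{s<t}f^{(s)}(a))\).
Write \(\bar f_s:=\E_{a\sim x^{(s)}}[f^{(s)}(a)]\).

We show by induction that \(\Phi_t\le2d\).
We have \(\Phi_0=d\).
Suppose that \(\Phi_{t-1}\le2d\).
Each \(V_j^{(s)}\) is nondecreasing in \(s\), so \(f^{(s)}\) takes values in
\([0,1]\) for all \(s\le t\), and
\[
  \sum_{s\le t}f^{(s)}(a^\star)\le\frac{\beta\,\Phi_{t-1}}{2d}\le\beta .
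\]
Since \(e^{-z}\le1-z/2\) on \([0,1]\), round \(s\) multiplies the total weight of
Hedge by at most \(e^{-\bar f_s/2}\).
Hence
\[
  e^{-\beta}
  \le\sum_{a\in\cA}\exp\Bigl(-\sum_{s\le t}f^{(s)}(a)\Bigr)
  \le|\cA|\exp\Bigl(-\frac12\sum_{s\le t}\bar f_s\Bigr),
\]
which gives \(\sum_{s\le t}\bar f_s\le2\beta+2\ln|\cA|\le4\beta\).
Since \(e^z\le1+2z\) on \([0,1]\), we also have
\(\Phi_s-\Phi_{s-1}\le4d\eta\bar f_s\).
Therefore \(\Phi_t\le d+16d\eta\beta=2d\), completing the induction.
It follows that \(V_j^{(t)}\le\ln(2d)/\eta=16\beta\ln(2d)\) for all \(j\) and
\(t\).
\qed
\end{proof}

\end{document}
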